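\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}

\title[A short proof of the feasibility threshold]{Feasibility in a large
Lotka--Volterra system with pairwise correlated Gaussian interactions:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the $n\times n$ linear system
$$
\bs{x}=\one+B\bs{x}\,,\qquad
B=\frac{A}{\alpha_n\sqrt n}+\frac{\mu}{n}\one\one^\tran\,,
$$
whose positive solutions are the feasible equilibria of a Lotka--Volterra
system. Here $\alpha_n\to\infty$, $\mu\neq1$ is fixed, and $A$ is a Gaussian
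matrix whose $\mathcal N(0,1)$ entries are independent, apart from an arbitrary
correlation within each pair $(A_{ij},A_{ji})$. Clenet, El Ferchichi and Najim
showed that for $\mu<1$ feasibility undergoes a sharp transition at
$\alpha_n=\sqrt{2\log n}$, and that for $\mu>1$ its probability tends to zero.

We give a short, self-contained proof of their theorem. The law of $A$ is
invariant under conjugation by diagonal sign matrices. This turns the main
error term into a sum of independent random signs, which Hoeffding's inequality
controls directly.

Combined with a norm bound of Bandeira and van Handel, the argument gives the
same transition for independent Gaussian interactions on any $d$-regular
directed graph with $d\ge\log n$, a case left open by Akjouj and Najim.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka--Volterra systems and their feasible equilibria}
In a Lotka--Volterra (LV) system with unit growth rates, the abundances
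$\bs{x}=(x_k)$ of $n$ species evolve according to
$$
\dot x_k=x_k\big(1-x_k+(B_n\bs{x})_k\big)\,,\qquad k\in[n]:=\{1,\dots,n\}\,,
$$
where the matrix $B_n$ records the effect of each species on the others. An
equilibrium is \emph{feasible} if every species is present in it. The feasible
equilibria are thus the componentwise positive solutions of
\begin{equation}\label{eq:system}
\bs{x}=\one+B_n\bs{x}\,,
\end{equation}
where $\one$ is the vector of ones.

\subsection*{The elliptic model with a covariance profile}
Given $\alpha_n>0$ and a fixed real number $\mu$, let
\begin{equation}\label{eq:model}
B_n=\frac{A_n}{\alpha_n\sqrt n}+\frac{\mu}{n}\one\one^\tran\,,
\end{equation}
where the $n\times n$ matrix $A_n=(A_{ij})$ is distributed as follows:
\begin{itemize}
\item[(i)] the diagonal entries $A_{ii}$ and the pairs $(A_{ij},A_{ji})$,
$i<j$, are mutually independent;
\item[(ii)] each entry is $\mathcal N(0,1)$, and each pair is jointly Gaussian
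with a deterministic covariance $\rho^{(n)}_{ij}\in[-1,1]$.
\end{itemize}
The family $(\rho_{ij}^{(n)})$ is the \emph{covariance profile}. A constant
profile gives the \emph{elliptic model}.

\subsection*{Presentation of the results}

\subsubsection*{Feasibility}
Bizeul and Najim \cite{BN} located the feasibility threshold at
$\alpha_n^*=\sqrt{2\log n}$ for independent entries and $\mu=0$. Clenet,
El Ferchichi and Najim \cite{CEN} extended this result to the model
\eqref{eq:model} with $\alpha_n\to\infty$ and $\mu\ne1$. We give a new proof of
their theorem, restated as Theorem \ref{th:main} below.

The threshold comes from an expansion introduced in \cite{BN}, which we also
use. For $\mu=0$,
$$
x_k=1+\frac{Z_k}{\alpha_n}+\frac{R_k}{\alpha_n^2}\,,
$$
where the $Z_k$ are the row sums of $A_n/\sqrt n$, whose minimum is close to
$-\alpha_n^*$. The difficulty is to bound the $n$ remainders $R_k$
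simultaneously, since each is a nonlinear function of the whole matrix.

In \cite{BN,CEN} this is done by truncating $R_k$ smoothly, showing that the
truncation is a Lipschitz function of the entries, applying Gaussian
concentration, and estimating the mean separately. In \cite{CEN}, the
dependence between the $Z_k$ is handled by the Normal Comparison Lemma, and
non-constant profiles require a further argument based on Lata{\l}a's theorem
and Isserlis' formula. We know of no other proof of the theorem.

We use none of these steps. Changing the sign of the $j$th row and of the $j$th
column of $A_n$ preserves its law, whatever the profile. Consequently $|R_k|$
is distributed as $|\sum_jM_{kj}s_j|$, where $M$ is a matrix of bounded
spectral norm (with high probability) and the $s_j$ are independent uniform
signs, independent of $M$. Hoeffding's inequality and a union bound then
control all the $R_k$. The dependence between the $Z_k$ is removed by looking
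at a block of $A_n$ that lies above the diagonal.

The tools themselves are classical. Conjugation by signs is the gauge
transformation of spin glass theory. Dudeja, Lu and Sen use it in their study
of message passing algorithms, and observe that resolvents inherit the
invariance \cite[Definition 1 and Example 3]{DLS}. Bounding a sup norm by means
of random signs and a union bound is a step in the fast Johnson--Lindenstrauss
transform of Ailon and Chazelle \cite{AC}. The reduction to $\mu=0$ is taken
from \cite{CEN}. Our contribution is to apply the sign symmetry to the
remainders $R_k$.

\subsubsection*{Sparse interactions}
Akjouj and Najim \cite{AN} considered independent Gaussian interactions along
the edges of a $d$-regular directed graph with $d\ge\log n$. They obtained the
threshold $\alpha_n^*$ when the graph has a block-permutation structure or when
$d$ is proportional to $n$, and left the general case open
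\cite[Remark 3 after Theorem 1]{AN}. The sign symmetry holds on every graph,
and Proposition \ref{prop:sparse} settles that case.

\subsection*{Organisation of the article}
Section \ref{sec:results} contains the statements. Theorem \ref{th:main} is
proved in Section \ref{sec:proof} and Proposition \ref{prop:sparse} in Section
\ref{sec:sparse}.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix, and $\|\bs{v}\|_\infty=\max_k|v_k|$. An event holds \emph{with
high probability} (w.h.p.) if its probability tends to $1$. The symbols
$o_P(1)$ and $\mathcal O_P(1)$ denote sequences that tend to zero in
probability and that are bounded in probability. We assume $n\ge3$ and usually
omit the index $n$.

\section{Main results: Feasibility for dense and sparse interactions}
\label{sec:results}

\subsection{Feasibility}
Recall that $\alpha_n^*=\sqrt{2\log n}$.

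\begin{theo}[{Clenet, El Ferchichi and Najim \cite[Theorem 2.1]{CEN}}]
\label{th:main}
Let $B_n$ be given by \eqref{eq:model}, with an arbitrary covariance profile,
$\alpha_n\to\infty$ and $\mu\neq1$. Then \eqref{eq:system} has almost surely a
unique solution $\bs{x}=(x_k)_{k\in[n]}$, and the following hold.
\begin{enumerate}
\item If $\mu<1$ and, for some $\varepsilon>0$,
$\alpha_n\ge(1+\varepsilon)\alpha_n^*$ for all large $n$, then
$$\PP\Big\{\min_{k\in[n]}x_k>0\Big\}\xrightarrow[n\to\infty]{}1\,.$$
\item If $\mu>1$, or if for some $\varepsilon>0$,
$\alpha_n\le(1-\varepsilon)\alpha_n^*$ for all large $n$, then
$$\PP\Big\{\min_{k\in[n]}x_k>0\Big\}\xrightarrow[n\to\infty]{}0\,.$$
\end{enumerate}
\end{theo}

\subsection{Feasibility on a regular graph}
Let $\Delta_n$ be a deterministic $n\times n$ matrix of zeros and ones, with
exactly $d_n$ ones in each row and in each column. Let $X_n$ have i.i.d.\
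$\mathcal N(0,1)$ entries, and write $\circ$ for the entrywise product.

\begin{prop}\label{prop:sparse}
If $d_n\ge\log n$, $\alpha_n\to\infty$ and $\mu\ne1$, then all the conclusions
of Theorem \ref{th:main} hold for
$$
B_n=\frac{\Delta_n\circ X_n}{\alpha_n\sqrt{d_n}}+\frac\mu n\one\one^\tran\,.
$$
\end{prop}

The question raised in \cite{AN} is the case $\mu=0$.

\section{Feasibility: Proof of Theorem \ref{th:main}}\label{sec:proof}

Throughout this section, $W=A/\sqrt n$ and $\bs{Z}=(Z_k)=W\one$.

\subsection{Preliminary results}

\subsubsection*{The smallest row sum}
Let $\xi$ be a standard Gaussian variable and $g$ its density. For $t>0$,
$$
g(t+1)\ \le\ \PP\{\xi>t\}\ \le\ g(t)/t\,.
$$
Let $\xi_1,\dots,\xi_m$ be standard Gaussian variables, with $m\le n$. Since
$n\,g(\alpha^*)=1/\sqrt{2\pi}$, a union bound gives, whatever their dependence,
\begin{equation}\label{eq:union}
\PP\Big\{\max_{k\in[m]}|\xi_k|>\alpha^*\Big\}\ \le\ \frac1{\alpha^*}
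\ \xrightarrow[n\to\infty]{}\ 0\,.
\end{equation}
If they are independent and $m=n^{1-o(1)}$, then for each fixed
$\theta\in(0,1)$,
\begin{equation}\label{eq:indep}
\PP\Big\{\min_{k\in[m]}\xi_k\ge-\theta\alpha^*\Big\}
\ \le\ e^{-m\,g(\theta\alpha^*+1)}
\ =\ \exp\big(-n^{1-\theta^2+o(1)}\big)\ \xrightarrow[n\to\infty]{}\ 0\,.
\end{equation}

\begin{lemma}\label{lem:rows}
We have $\min_{k\in[n]}Z_k=\alpha^*\,(-1+o_P(1))$.
\end{lemma}

\begin{proof}
The entries of a given row are independent, so each $Z_k$ is standard Gaussian.
By \eqref{eq:union}, $\min_kZ_k\ge-\alpha^*$ w.h.p.

For the opposite bound, let $m=\lfloor n/\log n\rfloor$. For $k\in[m]$, write
$$
Z_k=\sqrt{1-\frac mn}\;U_k+\sqrt{\frac mn}\;V_k\,,\qquad
U_k=\frac{\sum_{j>m}A_{kj}}{\sqrt{n-m}}\,,\quad
V_k=\frac{\sum_{j\le m}A_{kj}}{\sqrt m}\,.
$$
All the $U_k$ and $V_k$ are standard Gaussian. The $U_k$ are independent,
because they involve disjoint sets of entries above the diagonal. Applying
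\eqref{eq:indep} to the $U_k$ and \eqref{eq:union} to the $V_k$, we get w.h.p.
$$
\min_{k\in[n]}Z_k\ \le\
\Big(-\theta\sqrt{1-\frac mn}+\sqrt{\frac mn}\,\Big)\,\alpha^*\,.
$$
This suffices, since $m/n\to0$ and $\theta\in(0,1)$ is arbitrary.
\end{proof}

\subsubsection*{The spectral norm}
Any constant bound will do, so the usual net argument
\cite[Section 4.4]{V} is enough.

\begin{lemma}\label{lem:norm}
We have $\PP\{\|W\|>10\}\le e^{-n}$. In particular, $\|W\|=\mathcal O_P(1)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a maximal $\frac14$-separated subset of the unit sphere of
$\mathbb R^n$. Comparing volumes gives $|\mathcal S|\le9^n$. Every unit vector
is within $\frac14$ of $\mathcal S$, so
$\|A\|\le2\max_{\bs u,\bs v\in\mathcal S}\bs u^\tran A\bs v$. For unit vectors
$\bs u,\bs v$, the variable $\bs u^\tran A\bs v$ is centered Gaussian, with
variance
$$
\sum_{i,j}u_i^2v_j^2+2\sum_{i<j}\rho_{ij}\,(u_iv_j)(u_jv_i)
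\ \le\ 2\sum_{i,j}u_i^2v_j^2\ =\ 2\,.
$$
Hence $\PP\{\|A\|>10\sqrt n\}\le81^n\,e^{-25n/4}\le e^{-n}$.
\end{proof}

\subsection{The centered case $\mu=0$}\label{sec:centered}

\subsubsection*{Preparation and strategy}
We first settle existence and uniqueness, for every $\mu\ne1$. Being a centered
Gaussian matrix, $W$ is a linear function of a vector of i.i.d.\
$\mathcal N(0,1)$ variables. The determinant of $I-B$ is a polynomial in this
vector, and equals $1-\mu\ne0$ at the origin. Its zero set is therefore
Lebesgue-null, and $I-B$ is almost surely invertible.

The event $\mathcal E=\{\|W\|\le\alpha/2\}$ holds w.h.p., because
$\|W\|=\mathcal O_P(1)$ and $\alpha\to\infty$. Set $Q=(I-W/\alpha)^{-1}$ on
$\mathcal E$ and $Q=0$ elsewhere, so that $\|Q\|\le2$. Let $\bs y=Q\one$. On
$\mathcal E$, the vector $\bs y$ is the solution of \eqref{eq:system} for
$\mu=0$, and using the identity $Q=I+WQ/\alpha$ twice gives
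\begin{equation}\label{eq:expansion}
\bs y=\one+\frac{\bs Z}{\alpha}+\frac{\bs R}{\alpha^2}\,,
\qquad\text{where}\quad\bs R=W^2Q\,\one\,.
\end{equation}

\begin{lemma}\label{lem:remainder}
With probability at least $1-2n^{-3}$, we have
$\|\bs R\|_\infty\le4\alpha^*\|W\|^2$.
\end{lemma}

This lemma, proved just below, shows that
$\|\bs R\|_\infty/(\alpha\alpha^*)=o_P(1)$. Together with
\eqref{eq:expansion} and Lemma \ref{lem:rows}, it yields
$$
\min_{k\in[n]}y_k=1-\frac{\alpha^*}{\alpha}\,\big(1+o_P(1)\big)\,.
$$
In other words, for every $\varepsilon>0$, w.h.p.
\begin{equation}\label{eq:centered}
1-(1+\varepsilon)\frac{\alpha^*}{\alpha}\ <\ \min_{k\in[n]}y_k\ <\
1-(1-\varepsilon)\frac{\alpha^*}{\alpha}\,.
\end{equation}
The left-hand side is nonnegative if $\alpha\ge(1+\varepsilon)\alpha^*$, and
the right-hand side is nonpositive if $\alpha\le(1-\varepsilon)\alpha^*$. This
is Theorem \ref{th:main} for $\mu=0$.

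\subsubsection*{Sign invariance and Hoeffding's inequality}
Call a random $n\times n$ matrix $M$ \emph{sign-invariant} if $DMD$ has the
same law as $M$ for every deterministic $D=\mathrm{diag}(s_1,\dots,s_n)$ with
$s_j\in\{-1,1\}$.

Hoeffding's inequality \cite{H} states that for independent uniform signs
$s_j$, a deterministic vector $\bs a\in\mathbb R^n$ and $t>0$,
\begin{equation}\label{eq:hoeffding}
\PP\Big\{\Big|\sum_ja_js_j\Big|>t\,\|\bs a\|\Big\}\ \le\ 2e^{-t^2/2}\,.
\end{equation}
It follows from Markov's inequality and
$\mathbb E\,e^{\lambda\sum_ja_js_j}=\prod_j\cosh(\lambda a_j)
\le e^{\lambda^2\|\bs a\|^2/2}$.

\begin{lemma}\label{lem:signs}
If $M$ is sign-invariant, then for every $t>0$,
$$
\PP\big\{\|M\one\|_\infty>t\,\|M\|\big\}\ \le\ 2n\,e^{-t^2/2}\,.
$$
\end{lemma}

\begin{proof}
Let $D=\mathrm{diag}(s_1,\dots,s_n)$, where the $s_j$ are independent uniform
signs, independent of $M$. Then $DMD$ has the law of $M$, so it is enough to
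prove the bound for $DMD$. Now
$$
\|DMD\|=\|M\|\qquad\text{and}\qquad
\big|(DMD\one)_k\big|=\Big|\sum_jM_{kj}s_j\Big|\,,
$$
and each row of $M$ has Euclidean norm at most $\|M\|$. Apply
\eqref{eq:hoeffding} conditionally on $M$, and sum over $k\in[n]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:remainder}]
Passing from $A$ to $DAD$ fixes the diagonal and multiplies each pair
$(A_{ij},A_{ji})$ by the single sign $s_is_j$. A centered Gaussian pair has the
same law as its opposite, so by the independence assumption (i), $W$ is
sign-invariant.

Replacing $W$ by $DWD$ does not change $\|W\|$. Since $D^2=I$, it turns $Q$
into $DQD$ and $M=W^2Q$ into $DMD$. Hence $M$ is sign-invariant too. As
$\bs R=M\one$ and $\|M\|\le2\|W\|^2$, Lemma \ref{lem:signs} with $t=2\alpha^*$
gives the claim.
\end{proof}

\subsection{The non-centered case}\label{sec:noncentered}
Let $\bar y=\frac1n\one^\tran\bs y=\frac1n\one^\tran Q\one$. On $\mathcal E$,
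$$
|\bar y-1|\ \le\ \|Q-I\|\ \le\ \frac{2\|W\|}{\alpha}
\qquad\text{and}\qquad(I-B)\,\bs y=(1-\mu\bar y)\,\one\,.
$$
Thus $\bar y=1+o_P(1)$. It follows that w.h.p.\ $\bar y>0$, the number
$1-\mu\bar y$ is nonzero with the sign of $1-\mu$, and
$$
\bs x=\frac{\bs y}{1-\mu\bar y}\,.
$$
If $\mu<1$, then w.h.p.\ $\bs x$ is a positive multiple of $\bs y$, and both
assertions follow from \eqref{eq:centered}. If $\mu>1$, then w.h.p.\ the
average $\bar y/(1-\mu\bar y)$ of the $x_k$ is negative, so some $x_k$ is
negative. Theorem \ref{th:main} is proved. \qed

\section{Sparse interactions: Proof of Proposition \ref{prop:sparse}}
\label{sec:sparse}

We need the following bound, which plays no part in the proof of Theorem
\ref{th:main}.

\begin{theo}[{Bandeira and van Handel \cite[Theorem 3.1]{BvH}}]\label{th:BvH}
There is a universal constant $C$ such that, for every deterministic real
$n\times n$ matrix $b=(b_{ij})$ and for $X$ with i.i.d.\ $\mathcal N(0,1)$
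entries,
$$
\mathbb E\|b\circ X\|\le C\bigg(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}
+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}
+\max_{i,j}|b_{ij}|\,\sqrt{\log n}\bigg)\,.
$$
\end{theo}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Sections \ref{sec:centered} and \ref{sec:noncentered} use only three properties
of the centered Gaussian matrix $W$: it is sign-invariant,
$\|W\|=\mathcal O_P(1)$, and its row sums satisfy the conclusion of Lemma
\ref{lem:rows}. We check them for $W=(\Delta\circ X)/\sqrt d$.

The entries of $W$ are independent and symmetrically distributed, so $W$ is
sign-invariant. Since $d\ge\log n$, Theorem \ref{th:BvH} with
$b=\Delta/\sqrt d$ gives $\mathbb E\|W\|\le3C$, hence $\|W\|=\mathcal O_P(1)$.
Finally, the row sums of $W$ are i.i.d.\ $\mathcal N(0,1)$. By
\eqref{eq:union} and \eqref{eq:indep} with $m=n$, their minimum is
$\alpha^*(-1+o_P(1))$.
\end{proof}

\end{document}
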